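\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Chi-square expansions of every order for power divergence tests of fit and independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multinomial data violate Cram\'er's condition. We prove that the formal chi-square expansions of the power divergence statistics are nevertheless valid in the Kolmogorov distance, to any prescribed order, once there are enough cells. For goodness of fit with $n$ trials, $r$ cells and an index $\lambda$ that is not a positive integer, the error after $m$ terms is $O(n^{-m})$ if $r\geq 2m(m+3)^2+2$. A similar result holds with estimated parameters. The positive integers are true exceptions: for large $r$ and rational cell probabilities the best error has exact order $n^{-\lambda}$, and for equiprobable cells we identify the arithmetic factor responsible. For tests of independence no index is exceptional. For Pearson's statistic in an $r\times s$ table with $r,s\geq12$, the expansion holds down to an error $O(n^{-(r+s)/2+1+\varepsilon})$ under every null distribution with positive cell probabilities, and in general no continuous approximation does better than $n^{-(r+s)/2}$.
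\end{abstract}

\section{Introduction}

In this paper, we use exponential sums to find out how accurately the null distributions of the classical chi-square statistics can be approximated. Our starting point is the work of Gaunt and Reinert \cite{gr}. They proved that the power divergence statistic of index $\lambda$ approaches its limit at rate $n^{-1}$ for smooth test functions when $\lambda$ is a positive integer or exceeds 5, and they conjectured this rate for every $\lambda$. A significance level, however, is a value of the distribution function. There the discreteness of the data intervenes, and it is commonly taken to rule out higher-order asymptotics.

We have two aims. The first is to show that, with enough cells, the whole expansion in powers of $n^{-1}$ is valid for the distribution function. The second is to locate the order at which discreteness does take over. For goodness of fit, the exceptional indices turn out to be exactly the positive integers, and the barrier is $n^{-\lambda}$. For Pearson's test of independence in a large $r\times s$ table, it is $n^{-(r+s)/2}$, up to a factor $n^{1+\varepsilon}$.

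\subsection{Chi-square statistics for multinomial data}

\subsubsection{The power divergence family}

Let $U=(U_1,\ldots,U_r)$ be multinomial with $n$ trials and positive cell probabilities $p=(p_1,\ldots,p_r)$. The statistic of Cressie and Read \cite{cr} is
\begin{equation}\label{pd}
T_\lambda=\frac{2}{\lambda(\lambda+1)}\sum_{i=1}^rU_i\bigg[\bigg(\frac{U_i}{np_i}\bigg)^\lambda-1\bigg],
\end{equation}
extended by continuity to $\lambda=0,-1$. The values $\lambda=1$, $0$ and $-1/2$ give the Pearson, likelihood ratio and Freeman--Tukey statistics. More generally, let $\phi$ be infinitely differentiable near 1, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=2$. The $\phi$-divergence statistic is
\begin{equation}\label{phidiv}
T=\sum_{i=1}^rnp_i\,\phi\bigg(\frac{U_i}{np_i}\bigg).
\end{equation}
We recover $T_\lambda$ on taking $\phi''(y)=2y^{\lambda-1}$, in which case
\begin{equation}\label{derivs}
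\phi^{(j)}(1)=2(\lambda-1)(\lambda-2)\cdots(\lambda-j+2),\qquad j\geq3.
\end{equation}

\subsubsection{Estimated parameters and two-way tables}

Suppose that the null hypothesis is an infinitely differentiable family $p(\theta)$, indexed by an open subset of $\R^\kappa$. We assume that the true vector $p=p(\theta_0)$ has positive entries and that $Dp(\theta_0)$ has rank $\kappa$. For $x$ near $p$, the likelihood equation
\begin{equation}\label{score}
\Psi(x,\theta):=\sum_ix_i\nabla\log p_i(\theta)=0
\end{equation}
has a unique root $\hat\theta(x)$ near $\theta_0$, and this root is smooth in $x$. Under the usual identifiability condition it is the maximum likelihood estimator \cite{birch}. The statistic $T$ is now given by \eqref{phidiv} with $p_i(\hat\theta(U/n))$ in place of $p_i$. Its definition when $U/n$ is far from $p$ will not matter. The limit law is $\chi^2_{(\nu)}$ with $\nu=r-1-\kappa$, and $\kappa=0$ is the simple null hypothesis.

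The main example is independence in an $r\times s$ table $(U_{il})$. If the row and column totals are $R_i$ and $R'_l$, then the fitted counts are $R_iR'_l/n$, and $\nu=(r-1)(s-1)$.

\subsubsection{Expansions and rates of convergence}

Write $K_\nu$ for the $\chi^2_{(\nu)}$ distribution function. A formal calculation that ignores discreteness leads to the $m$-term expansion
\begin{equation}\label{F}
F_{n,m}(z)=K_\nu(z)+\sum_{j=1}^{m-1}n^{-j}\sum_{l=0}^{3j}a_{jl}K_{\nu+2l}(z).
\end{equation}
The coefficients do not depend on $n$, and are constructed in Lemma \ref{low}. We study the error
\[
\Delta_{n,m}=\sup_{z\in\R}|\PP(T\leq z)-F_{n,m}(z)|.
\]

Expansions of this type were justified under Cram\'er's condition by \cite{cg}. For multinomial data, the approximations of \cite{yarnold}, \cite{sf} and \cite{read} carry an extra discontinuous term, which is a lattice point remainder. The numerical study \cite{fj} cast doubt on the value of higher-order corrections for discrete data.

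For Pearson's statistic with a simple null hypothesis, $\Delta_{n,1}=O(n^{-1})$ when $r\geq6$ \cite{gu,gz}. For general $\lambda$, the bound of \cite{uz} is $\Delta_{n,1}=O(n^{-1+5/(6r-4)})$ when $r\geq9$. This line of work is surveyed in \cite{pu}, where the rate $n^{-1}$ is reached, up to logarithms, by randomising the statistic. For smooth test functions, the rate $n^{-1}$ was extended to all $\lambda>-1$ by \cite{gaunt}. We know of no published Kolmogorov bound that reaches order $n^{-1}$ when $\lambda\neq1$, or for tests of independence.

In Theorem \ref{fit}, we show that if $\lambda$ is not a positive integer then, for every $m$,
\[
\Delta_{n,m}=O(n^{-m})\qquad\text{whenever}\qquad r\geq2m(m+3)^2+2,
\]
with a larger threshold when parameters are estimated. For a positive integer $\lambda$ and large $r$, the best error is $O(n^{-\lambda})$, and it has exactly this order if and only if all the ratios $(p_i/p_j)^\lambda$ are rational. Theorem \ref{local} describes the distribution beyond this barrier when the cells are equiprobable. In Theorem \ref{tables}, we obtain expansions of every order for all $\phi$-divergence tests of independence. Theorem \ref{indep} determines the exponent for Pearson's test of independence to within 1. For a $12\times12$ table, for instance, it gives $\Delta_{n,11}=O(n^{-11+\varepsilon})$.

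\subsection{Elements of the method}

Put $e(x)=\ee^{2\pi\ii x}$, and let $Y_i$ be independent Poisson variables with means $np_i$. Conditioning on their total gives the classical formula (see \cite{holst})
\[
\E\prod_{i=1}^rf_i(U_i)=\frac{1}{\PP(\sum_iY_i=n)}\int_0^1e(-n\xi)\prod_{i=1}^r\E[f_i(Y_i)e(\xi Y_i)]\dd\xi .
\]
The denominator has order $n^{-1/2}$. If $|f_i|\leq1$, then by Parseval's identity the squared modulus of each factor has integral $O(n^{-1/2})$. Applying the Cauchy--Schwarz inequality to the first two factors, we obtain
\begin{equation}\label{product}
\bigg|\E\prod_{i=1}^rf_i(U_i)\bigg|\leq C\prod_{i=3}^r\sup_\xi\big|\E[f_i(Y_i)e(\xi Y_i)]\big|.
\end{equation}

For the characteristic function of $T$ at $t$, each factor is an exponential sum of length about $n^{1/2}$. If $\phi^{(j)}(1)\neq0$, its phase has $j$-th derivative of order $tn^{1-j}$. This saves a small power of $n$ for $t$ well inside the interval $(n^{j/2-1},n^{j-1})$, and the savings multiply over the cells. These intervals overlap as $j$ increases. By \eqref{derivs} they continue indefinitely unless $\lambda$ is a positive integer, in which case they stop at $t=n^\lambda$.

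For integer $\lambda$, a factor can be large only if the leading coefficient of its phase is very close to a rational number with small denominator. In a two-way table, this coefficient has the random margins in its denominator. A large factor then forces a margin to divide one of a few integers. The divisor bound makes this unlikely, and it does so equally well for $t$ up to any fixed power of $n$.

Several ingredients have precedents. The idea that nonlinearity of a statistic can replace Cram\'er's condition is due to G\"otze \cite{g79,g84}; see also \cite{bg01} for polynomials of higher degree. Steinerberger \cite{stei} multiplied Vinogradov-type savings in a similar way to study sums of square roots modulo one. The descent through the coefficients in Lemma \ref{res} is of the kind used for Waring's problem with almost equal summands \cite{daemen}. Our treatment of estimated parameters adapts a change of variables used for densities of estimators \cite{skov}.

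\subsection{Outline of the paper}

In Section 2.1, we construct the expansion and reduce its validity to a bound at high frequencies. In Section 2.2, we prove general theorems for $\phi$-divergence statistics (Theorems \ref{general} and \ref{tables}). Section 2.3 contains finer estimates for polynomial phases. In Section 3, we apply these results to the power divergence tests of fit (Theorems \ref{fit} and \ref{local}) and of independence (Theorem \ref{indep}). We close with a conjecture on the exact exponents.

\section{General bounds for the error in the chi-square expansion}

\subsection{Preliminary lemmas}

Throughout, $n$ is large, $N=\sqrt n$, $L=N\log n$, and $\|x\|$ is the distance from $x$ to $\Z$. The constants $C,c>0$ may depend on the model, on $\phi$, on $m$ and on an arbitrarily small $\varepsilon>0$. They do not depend on $n$ or on the running variables. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. In particular, the probability that a binomial or Poisson variable with mean of order $n$ differs from its mean by more than $L$ is negligible.

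Let $d+1$ be the number of cells, and suppose that $\nu\geq3$. Fix a sufficiently small $\varepsilon_0>0$, and let $\Omega$ be the event that every coordinate of $U/n$ is within $\varepsilon_0$ of its mean. Then $\PP(\Omega^c)$ is negligible. On $\Omega$ we have $T=nG(U/n)$, where
\[
G(x)=D(x,\hat\theta(x)),\qquad D(x,\theta)=\sum_ip_i(\theta)\,\phi\big(x_i/p_i(\theta)\big).
\]
We write $\psi(t)=\E[\ee^{\ii tT};\Omega]$ and $\widehat F_{n,m}(t)=\int\ee^{\ii tz}\dd F_{n,m}(z)$.

\begin{lemma}\label{low}
There are real numbers $a_{jl}$, with $\sum_la_{jl}=0$ for each $j$, such that, for every $m\geq1$,
\[
\E\big[\ee^{\ii tT};\ \Omega,\ U\equiv u \ (\mathrm{mod}\ q)\big]=q^{-d}\widehat F_{n,m}(t)+O(n^{-m}).
\]
This holds uniformly for $|t|\leq N^{1/2}$, integers $1\leq q\leq N^{1/4}$, and $u\in\Z^{d+1}$ with $\sum_iu_i\equiv n\pmod q$.
\end{lemma}

\begin{proof}
We identify vectors that have a given sum with points of $\R^d$ by dropping the last coordinate. Let $I(x)=\sum_ix_i\log(x_i/p_i)$. By Stirling's series, uniformly for lattice points $nx$ with $x$ near $p$,
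\[
\PP(U=nx)=N^{-d}\ee^{-nI(x)}A(x,n^{-1})\big(1+O(n^{-m})\big),
\]
where $A$ is smooth in $x$ and is a polynomial of degree less than $m$ in $n^{-1}$. Multiply $A$ by a smooth cutoff that equals 1 near $p$ and has small support. Up to $O(n^{-m})$, the expectation is then $N^{-d}$ times the sum, over a coset of $q\Z^d$, of
\[
f(u)=A(u/n,n^{-1})\exp\{-nI(u/n)+\ii tnG(u/n)\}.
\]
Put $w=(u-np)/N$. The gradients of $I$ and $G$ vanish at $p$, and $I(x)\geq c|x-p|^2$. Hence each derivative of $f$ of order $j$ is bounded by
\[
C_j\big((1+|t|)/N\big)^j(1+|w|)^j\ee^{-c|w|^2}.
\]
Since $q(1+|t|)/N\leq2N^{-1/4}$, repeated integration by parts shows that the nonzero frequencies in Poisson's summation formula make a negligible contribution. The expectation is therefore $q^{-d}N^{-d}\int f+O(n^{-m})$.

To evaluate the integral, we use the norm given by $\sum_iv_i^2/p_i$ on the tangent space at $p$. By differentiating \eqref{score}, we see that the derivative of $x\mapsto p(\hat\theta(x))$ at $p$ is the orthogonal projection onto the tangent space of the model. The quadratic part of $G$ at $p$ is thus the squared distance to this subspace. Also, $G$ and its gradient vanish on the model. The Morse--Bott lemma gives smooth coordinates $y=(y',y'')\in\R^\nu\times\R^\kappa$, centred at $p$, in which $G=|y'|^2$. We may take $y''$ to be the orthogonal projection of $x-p$ onto the tangent space of the model, in an orthonormal basis. Then $I$ becomes a function $\tilde I(y)=|y|^2/2+O(|y|^3)$. With $v=Ny$,
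\[
N^{-d}\int f=\int\ee^{\ii t|v'|^2}\Phi(v,N^{-1})\dd v,\qquad
\Phi(v,\eta)=\ee^{-\tilde I(\eta v)/\eta^2}\tilde A(\eta v,\eta^2),
\]
where $\tilde A$ includes the Jacobian.

The function $\Phi$ extends smoothly to $\eta=0$. It satisfies $\Phi(-v,-\eta)=\Phi(v,\eta)$ and $|\partial_\eta^j\Phi|\leq C_j(1+|v|)^{3j}\ee^{-c|v|^2}$ for $|\eta|\leq1$. Taylor's theorem gives
\[
\Phi(v,N^{-1})=\sum_{j<2m}N^{-j}P_j(v)\ee^{-|v|^2/2}+O(n^{-m})\quad\text{in }L^1(\R^d).
\]
Here $P_j$ is a polynomial of degree at most $3j$, which has the parity of $j$ and does not depend on $m$. The odd terms integrate to zero against $\ee^{\ii t|v'|^2}$. The term containing $P_{2j}$ integrates to an expression $n^{-j}\sum_{l\leq3j}a_{jl}(1-2\ii t)^{-\nu/2-l}$, which defines the $a_{jl}$. Taking $t=0$ and $q=1$ shows that $a_{00}=1$ and that $\sum_la_{jl}=0$ for $j\geq1$.
\end{proof}

\begin{lemma}\label{smooth}
Uniformly for $N^{1/2}\leq\tau\leq n^m$,
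\[
\Delta_{n,m}\leq C\bigg\{\int_{N^{1/2}}^\tau|\psi(t)|\frac{\mathrm{d}t}{t}+\frac1\tau+n^{-\nu/8}\bigg\}.
\]
\end{lemma}

\begin{proof}
The function $F_{n,m+1}$ has a bounded derivative, has limits 0 and 1 at $\mp\infty$, and differs from $F_{n,m}$ by $O(n^{-m})$. Esseen's smoothing inequality \cite[Chapter V]{petrov}, applied to $T\mathbf 1_\Omega$, gives
\[
\Delta_{n,m}\leq C\int_0^\tau\big|\psi(t)+\PP(\Omega^c)-\widehat F_{n,m+1}(t)\big|\frac{\mathrm{d}t}{t}+\frac C\tau .
\]
As $|T|\leq Cn$ on $\Omega$, the range $t\leq n^{-m-1}$ contributes $O(n^{-m})$. By Lemma \ref{low}, the range $n^{-m-1}\leq t\leq N^{1/2}$ contributes $O(n^{-m-1}\log n)$. For larger $t$ we use $|\widehat F_{n,m+1}(t)|\leq Ct^{-\nu/2}$.
\end{proof}

\subsection{Approximation theorems for $\phi$-divergence statistics}

We need the following derivative test. Let $j\geq2$ and $J=j(j-1)$. If $f$ is smooth and real on $[0,X]$, with $0<\gamma\leq|f^{(j)}|\leq A\gamma$, then
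\begin{equation}\label{hb}
\bigg|\sum_{1\leq x\leq X}e(f(x))\bigg|\leq C_{A,j,\varepsilon}X^{1+\varepsilon}\big(\gamma^{1/J}+X^{-1/J}+X^{-2/J}\gamma^{-2/(jJ)}\big).
\end{equation}
For $j=2$ this is van der Corput's estimate \cite[Theorem 5.9]{titch}. For $j\geq3$ it is Theorem 1 of Heath-Brown \cite{hb}, which rests on the sharp form of Vinogradov's mean value theorem \cite{wooley,bdg}. The right-hand side increases with $X$.

To remove a unimodal weight $\omega\geq0$ from a finite sum, we shall write
\begin{equation}\label{layer}
\sum_x\omega(x)e(f(x))=\int_0^{\max\omega}\sum_{x\in I_y}e(f(x))\dd y,
\end{equation}
where each $I_y=\{x:\omega(x)>y\}$ is an interval of integers.

\begin{lemma}\label{point}
Let $Y$ be a vector of $s$ independent Poisson variables with $\E Y=n\mu$, and let $B\subset(0,1)^s$ be a closed cube centred at $\mu$. Let $w$ be a monomial and let $v\in\Z^s$. Suppose that $g:B\to\R$ is smooth, and that its directional derivatives satisfy $c_1\leq|\partial_v^jg|\leq c_2$ for $2\leq j\leq m+2$, where $c_1>0$. Then there is $\delta>(m+3)^{-2}$, depending only on $m$, such that
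\[
\sup_{\xi\in\R^s}\Big|\E\big[w(Y/n)\ee^{\ii tng(Y/n)}e(\xi\cdot Y);\ Y/n\in B\big]\Big|\leq CN^{-\delta},\qquad N^{1/2}\leq t\leq n^m.
\]
The constant depends on $g$ only through $c_1$ and $c_2$.
\end{lemma}

\begin{proof}
With a negligible error, restrict $Y$ to the cube of side $2L$ centred at $n\mu$. The lattice points of this cube form $O(L^{s-1})$ progressions with common difference $v$, each of length $O(L)$. Along each of them, the weight $w(u/n)\PP(Y=u)$ is log-concave and is $O(N^{-s})$.

Write $t=N^a$, so that $1/2\leq a\leq2m$. Along a progression, the $j$-th derivative of the phase has exact order $N^{a+2-2j}$. By \eqref{layer} and \eqref{hb}, the expectation is $O(N^{-\delta_j(a)+\varepsilon})$ for each $2\leq j\leq m+2$, where
\[
\delta_j(a)=\frac{1}{j(j-1)}\min\bigg\{2j-2-a,\ 1,\ \frac{2(a+2-j)}{j}\bigg\}.
\]
For $a\leq7/4$ we take $j=2$, which gives $\delta_j(a)\geq1/8$. For $7/4<a\leq3$ we take $j=3$, which gives $\delta_j(a)\geq1/12$. For $a>3$ we choose $j\geq4$ with $2j-5<a\leq2j-3$. Then $\delta_j(a)$ is at least $1/24$ if $j=4$, at least $1/25$ if $j=5$, and equal to $1/(j(j-1))$ if $j\geq6$. In every case $j\leq m+2$, and the stated lower bound exceeds $(j+1)^{-2}$.
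\end{proof}

\begin{theorem}\label{general}
Consider a null hypothesis with $r$ cells and $\kappa\geq0$ parameters. Let $m\geq1$, and suppose that $\phi^{(j)}(1)\neq0$ for $2\leq j\leq m+2$. If
\begin{equation}\label{threshold}
r\geq(m+3)^2\{2m+4(m+1)\kappa\}+2,
\end{equation}
then $\Delta_{n,m}=O(n^{-m})$.
\end{theorem}

\begin{proof}
Condition \eqref{threshold} implies that $\nu\geq8m$. By Lemma \ref{smooth}, it suffices to show that
\begin{equation}\label{goal}
|\psi(t)|\leq Cn^{-m-c},\qquad N^{1/2}\leq t\leq n^m.
\end{equation}
If $\kappa=0$, we apply \eqref{product} and Lemma \ref{point}, with $s=1$ and $g(x)=p_i\phi(x/p_i)$. This gives $|\psi(t)|\leq CN^{-(r-2)\delta}$, and $(r-2)\delta>2m$.

Now let $\kappa\geq1$. At $(p,\theta_0)$, the symmetric matrix $-\partial_\theta\Psi$ is the Fisher information. We can therefore choose a small ball $\Theta$ about $\theta_0$, and then $\varepsilon_0$, so that for $\theta\in\Theta$ and $x=U/n$ on $\Omega$:
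\begin{itemize}
\item $-\partial_\theta\Psi(x,\theta)$ is uniformly positive definite;
\item $\hat\theta(x)$ lies in the concentric ball of half the radius;
\item $|\phi^{(j)}(x_i/p_i(\theta))|$ is bounded above and away from zero for $2\leq j\leq m+2$.
\end{itemize}
The map $\theta\mapsto\Psi(x,\theta)$ is then a diffeomorphism of $\Theta$ onto a set containing a fixed ball about 0, and $|\Psi(x,\theta)|\geq c|\theta-\hat\theta(x)|$.

Let $\chi$ be a smooth, compactly supported probability density on $\R^\kappa$, and put $\eta=n^{-2m-2}$. By a change of variables, $\eta^{-\kappa}\chi(\Psi/\eta)\det(-\partial_\theta\Psi)$ is a probability density in $\theta\in\Theta$. It is supported within $C\eta$ of $\hat\theta(x)$. Since $tn\eta\leq n^{-m-1}$,
\[
\ee^{\ii tnG(x)}=\eta^{-\kappa}\int_\Theta\chi\big(\Psi(x,\theta)/\eta\big)\det\big(-\partial_\theta\Psi(x,\theta)\big)\ee^{\ii tnD(x,\theta)}\dd\theta+O(n^{-m-1}).
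\]
Write $\chi$ as an absolutely convergent Fourier integral, and expand the determinant into monomials in $x$. Because $\Psi$ is linear in $x$, each resulting term is a product over the cells. Each factor has the form treated in Lemma \ref{point}, with $g(x_i)=p_i(\theta)\phi(x_i/p_i(\theta))$. By \eqref{product},
\[
|\psi(t)|\leq CN^{4(m+1)\kappa-(r-2)\delta}+Cn^{-m-1}.
\]
Now \eqref{goal} follows from \eqref{threshold}.
\end{proof}

For two-way tables, the randomness of the row totals supplies nonvanishing derivatives of all orders, whatever $\phi$ is.

\begin{theorem}\label{tables}
Let $T$ be any $\phi$-divergence statistic for independence in an $r\times s$ table. If $s\geq2$ and $r\geq2m(m+3)^2+2$, then $\Delta_{n,m}=O(n^{-m})$.
\end{theorem}

\begin{proof}
Write $x_+=\sum_lx_l$ for $x\in\R^s$. For a positive probability vector $b\in\R^s$, put
\[
g_b(x)=x_+\sum_{l=1}^sb_l\,\phi\bigg(\frac{x_l}{x_+b_l}\bigg).
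\]
When the column totals are $nb$, we have $T=n\sum_ig_b(U_i/n)$, where $U_i$ denotes the $i$-th row.

Let $\beta$ be the true vector of column probabilities. The Taylor series of $g_\beta(\beta+yv)$ in $y$ is
\[
\sum_{h\geq2}\frac{\phi^{(h)}(1)}{h!}\,y^h(1+yv_+)^{1-h}\sum_{l=1}^s\beta_l\Big(\frac{v_l}{\beta_l}-v_+\Big)^h.
\]
For $j\geq2$, the coefficient of $y^j$ is a polynomial in $v$. At $v=\beta+\eta w$, with $w_+=0$ and $w\neq0$, it equals $(-1)^j\eta^2\sum_lw_l^2/\beta_l+O(\eta^3)$. So it is not the zero polynomial, and there is $v\in\Z^s$ with $\partial_v^jg_\beta(\beta)\neq0$ for all $2\leq j\leq m+2$. Now $g_\beta$ is homogeneous of degree 1, and each row of $p$ is a positive multiple of $\beta$. For small $\varepsilon_0$, Lemma \ref{point} therefore applies to every row, with $g=g_b$, uniformly for $b$ near $\beta$.

Let $S_{i,b}(\xi)$ be the expectation in Lemma \ref{point} for the $i$-th row, with $w=1$. We use the Poisson representation and detect the column totals by Fourier inversion. This gives
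\[
\big|\E[\ee^{\ii tT};\ \Omega,\ R'=nb]\big|\leq CN\int_{[0,1]^s}\prod_{i=1}^r|S_{i,b}(\xi)|\dd\xi\leq CN^{1-s-(r-2)\delta}.
\]
For the first two rows we used the Parseval bound $\int|S_{i,b}|^2\leq CN^{-s}$. Outside an event of negligible probability, $R'$ takes $O(L^{s-1})$ values. Summing over them proves \eqref{goal}. Since $\nu\geq8m$, Lemma \ref{smooth} finishes the proof.
\end{proof}

\subsection{Bounds for polynomial phases}

In this subsection, $\lambda$ is a positive integer and $k=\lambda+1$. We measure how far $\alpha\in\R$ is from the rationals with small denominator by
\[
H(\alpha)=\min\Big\{N^{1/2},\ \min_{q\geq1}\big(q+n^\lambda\|q\alpha\|\big)\Big\},
\]
where $q$ runs over the integers. Note that $H\geq1$.

We use two forms of Weyl's inequality. The first follows from \cite[Proposition 4.3]{gt}, on passing from the binomial to the monomial basis. There is $A=A(k)$ such that, if $0<\eta<1/2$ and $|\sum_{x=1}^Xe(\beta_kx^k+\cdots+\beta_0)|\geq\eta X$, then some positive integer $q$ satisfies
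\begin{equation}\label{inverse}
q\leq\eta^{-A}\quad\text{and}\quad\|q\beta_j\|\leq\eta^{-A}X^{-j},\qquad1\leq j\leq k.
\end{equation}
The second \cite[Lemma 2.4]{vaughan} states that, if $(a,q)=1$ and $|\alpha-a/q|\leq q^{-2}$, then
\begin{equation}\label{weyl}
\bigg|\sum_{x=1}^Xe(\alpha x^2+\beta x)\bigg|\leq C_\varepsilon X^\varepsilon\big(X^2/q+X+q\big)^{1/2}.
\end{equation}

\begin{lemma}\label{res}
Let $Y$ be Poisson with mean $n\mu$, let $B\subset(0,1)$ be a closed interval centred at $\mu$, and put
\[
\sigma(\alpha)=\sup_\xi\big|\E[e(\alpha Y^k+\xi Y);\ Y/n\in B]\big|.
\]
There is $\rho\in(0,1/2]$, depending only on $\lambda$, such that $\sigma(\alpha)\leq CH(\alpha)^{-\rho}$ for all $\alpha\in\R$. If $\lambda=1$, then also $\sigma(\alpha)\leq Cn^\varepsilon H(\alpha)^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\eta=\sigma(\alpha)/3$, and apply \eqref{layer} at a maximising $\xi$. The weight is at most $C/N$, and $\int|I_y|\dd y\leq1$. Intervals of length less than $c\eta N$ contribute at most $\eta$. So do those on which the sum has modulus less than $\eta|I_y|$. Hence there is an interval $\{u_0+1,\ldots,u_0+X\}\subset nB$, with $X\geq c\eta N$, on which the sum has modulus at least $\eta X$. By \eqref{inverse}, there is $q\leq Q:=C\eta^{-A-k}$ such that
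\begin{equation}\label{coeffs}
\bigg\|\binom kju_0^{k-j}q\alpha\bigg\|\leq QN^{-j},\qquad2\leq j\leq k.
\end{equation}

We claim that $H(\alpha)\leq CQ$. This is clear if $Q\geq N^{1/2}$. Otherwise, we show by descending induction that $u_0^{k-j}\|q\alpha\|\leq QN^{-j}$ for $2\leq j\leq k$. The case $j=k$ is part of \eqref{coeffs}. If the inequality holds for some $j\geq3$, then, as $u_0\leq N^2$,
\[
\binom k{j-1}u_0^{k-j+1}\|q\alpha\|\leq CQN^{2-j}<\tfrac12 .
\]
The left-hand side therefore equals $\|\binom k{j-1}u_0^{k-j+1}q\alpha\|$, and \eqref{coeffs} gives the inequality for $j-1$. At $j=2$, since $u_0\geq cn$, we obtain $\|q\alpha\|\leq CQn^{-\lambda}$. This proves the claim, and with it the first assertion, for $\rho=1/(A+k)$.

Now let $\lambda=1$ and put $Q=H(\alpha)/3$. We may assume that $Q\geq1$. Dirichlet's theorem gives coprime $a$ and $q$ with $1\leq q\leq n/Q$ and $|q\alpha-a|\leq Q/n$. The definition of $H$ forces $q\geq Q$. Restrict $Y$ to within $L$ of its mean. By \eqref{weyl}, each sum over an interval in \eqref{layer} is $O(n^\varepsilon NQ^{-1/2})$, which gives the second assertion.
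\end{proof}

The next lemma shows that small values of $H$ are rare, first as the frequency varies and then as a denominator varies.

\begin{lemma}\label{rare}
Fix $c_0\in(0,1)$ and $M\geq1$.
\begin{enumerate}
\item[(i)] Uniformly for $A\geq2$,
\[
\int_{c_0N^{1/2}n^{-\lambda}}^AH(\alpha)^{-4\lambda-1}\frac{\mathrm{d}\alpha}{\alpha}\leq Cn^{-\lambda}\log A .
\]
\item[(ii)] If $c_0N^{1/2}\leq y\leq n^M$, and $\mathcal R$ is a set of at most $3L$ integers in $[1,n]$, then
\[
\sum_{R\in\mathcal R}H(y/R^\lambda)^{-2}\leq Cn^\varepsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, $H$ is evaluated at points $\alpha\geq c_0N^{1/2}n^{-\lambda}$. If such a point has $H(\alpha)\leq Q<c_0N^{1/2}$, then there are integers $a$ and $q$ with
\begin{equation}\label{approx}
1\leq q\leq Q,\qquad|q\alpha-a|\leq Qn^{-\lambda},\qquad a\geq1.
\end{equation}
The last inequality holds because $q\alpha>Qn^{-\lambda}$.

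(i) For given $a$ and $q$, the set defined by \eqref{approx} has measure $O(Qn^{-\lambda}/a)$ with respect to $\mathrm{d}\alpha/\alpha$. As $a\leq AQ+1$, the set where $H\leq Q$ has measure $O(Q^2n^{-\lambda}\log(AQ))$. We sum over dyadic $Q$ with weights $Q^{-4\lambda-1}$. The remaining points have $H\geq cN^{1/2}$ and contribute $O(n^{-\lambda-1/4}\log(An))$.

(ii) For $\alpha=y/R^\lambda$, \eqref{approx} gives $|qy-aR^\lambda|\leq Q$. The positive integer $aR^\lambda$ thus has $O(Q^2)$ possible values, each at most $n^{M+1}$. By the divisor bound, each value has $O(n^{\varepsilon/2})$ divisors. So $H(y/R^\lambda)\leq Q$ for only $O(Q^2n^{\varepsilon/2})$ integers $R\in\mathcal R$. We sum over dyadic $Q$ with weights $Q^{-2}$. The remaining $R$ have $H\geq cN^{1/2}$ and contribute $O(L/N)$.
\end{proof}

\section{Application to the power divergence tests}

\subsection{Tests of goodness of fit}

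\begin{theorem}\label{fit}
Let $T=T_\lambda$ be the power divergence statistic for $r$ cells.
\begin{enumerate}
\item[(i)] Let $m\geq1$ and $\lambda\in\R\setminus\{1,\ldots,m\}$. For a simple null hypothesis with $r\geq2m(m+3)^2+2$,
\[
\sup_{z\in\R}|\PP(T_\lambda\leq z)-F_{n,m}(z)|=O(n^{-m}).
\]
With $\kappa$ estimated parameters, the same bound holds under \eqref{threshold}.
\item[(ii)] Let $\lambda$ be a positive integer and let the null hypothesis be simple. There is $r_1(\lambda)$ such that, if $r\geq r_1(\lambda)$, then $\Delta_{n,m}=O(n^{-\lambda})$ for every $m\geq\lambda$. If, in addition, some ratio $(p_i/p_j)^\lambda$ is irrational and $m>\lambda$, then $\Delta_{n,m}=o(n^{-\lambda})$. If all these ratios are rational, then, whatever $r$ is, the distribution function of $T_\lambda$ is at distance at least $cn^{-\lambda}$ from every continuous function.
\end{enumerate}
\end{theorem}

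\begin{remark}
\begin{enumerate}
\item With $m=1$, part (i) gives the rate conjectured in \cite{gr}, in the Kolmogorov distance, for all $\lambda\neq1$ and $r\geq34$. For general $m$, a test that takes its critical value from $F_{n,m}$ has size within $O(n^{-m})$ of the nominal level. We have not optimised the thresholds, and the constants in the error bounds are not explicit.

\item For $\lambda=1$, part (ii) belongs to the known theory of quadratic forms \cite{bg99,gu,gz}. The new cases are $\lambda\geq2$.

\item There are atoms of size at least $cn^{-(r-1)/2}$, so part (i) requires $r\geq2m+1$. Lowering the order $m^3$ of our threshold would require better bounds for single exponential sums. To see this, take $\lambda>0$ and $r\geq3$ equiprobable cells, and suppose that $\Delta_{n,m}=O(n^{-m})$. Integration by parts on $[0,C\log n]$ gives $|\psi(t)|\leq Ct^{-(r-1)/2}+Ctn^{-m}\log n$ for $t\geq1$. Now take $r$ independent copies of a Poisson variable $Y$ with large mean $\mu$, and condition on their total. We obtain
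\[
\big|\E\exp(\ii\mu^{m/2-\lambda}Y^{\lambda+1})\big|\leq C\mu^{-m/(3r)}.
\]
For non-integer $\lambda$, the exponent that \eqref{hb} yields for this sum has order $m^{-2}$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{fit}]
Part (i) follows from Theorem \ref{general} and \eqref{derivs}.

For part (ii), we have
\begin{equation}\label{poly}
T_\lambda=\frac2{\lambda k}\bigg(\sum_{i=1}^r\frac{U_i^k}{(np_i)^\lambda}-n\bigg),\qquad k=\lambda+1.
\end{equation}
Put $\alpha_i=t/\{\pi\lambda k(np_i)^\lambda\}$. By \eqref{product} and Lemma \ref{res}, $|\psi(t)|\leq C\prod_{i\geq3}H(\alpha_i)^{-\rho}$. Suppose that $\rho(r-4)\geq4\lambda+1$, which also gives $\nu>8\lambda$. By H\"older's inequality and Lemma \ref{rare}(i), for each fixed $A\geq1$,
\begin{equation}\label{holder}
\int_{N^{1/2}}^{An^\lambda}\prod_{i=5}^rH(\alpha_i)^{-\rho}\frac{\mathrm{d}t}{t}\leq Cn^{-\lambda}\log(2A).
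\end{equation}
Lemma \ref{smooth} with $\tau=n^\lambda$ now gives $\Delta_{n,m}=O(n^{-\lambda})$.

Suppose next that one of the ratios is irrational. After relabelling, we may take it to be $(p_3/p_4)^\lambda=\alpha_4/\alpha_3$. We claim that $H(\alpha_3)H(\alpha_4)\to\infty$, uniformly for $N^{1/2}\leq t\leq An^\lambda$. If not, then by \eqref{approx} there is a subsequence along which $\alpha_3$ and $\alpha_4$ lie within $O(n^{-\lambda})$ of a fixed finite set of positive rationals. Their ratio would then be rational, which proves the claim. Together with \eqref{holder}, it shows that the integral in Lemma \ref{smooth}, with $\tau=An^\lambda$, is $o(n^{-\lambda})$. Hence $\limsup_nn^\lambda\Delta_{n,m}\leq C/A$ for $m>\lambda$, and $A$ is arbitrary.

Finally, suppose that all the ratios are rational. By \eqref{poly}, $T_\lambda$ takes values in an arithmetic progression with common difference at least $cn^{-\lambda}$. As $T_\lambda$ is bounded in probability, it has an atom of size at least $cn^{-\lambda}$.
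\end{proof}

\subsection{The null distribution for a positive integer index}

For equiprobable cells, one arithmetic factor accounts for the failure of the expansion, to all orders. Let $\lambda$ be a positive integer, $k=\lambda+1$ and $p_i=1/r$. Then
\[
T_\lambda=h_nV-\frac{2n}{\lambda k},\qquad\text{where}\quad V=\sum_{i=1}^rU_i^k,\quad h_n=\frac{2r^\lambda}{\lambda kn^\lambda}.
\]
Let $A_n(a/q)$ be the average of $e(a\sum_iu_i^k/q)$ over the $u\in(\Z/q\Z)^r$ with $\sum_iu_i\equiv n$. As in Waring's problem, define the singular series
\[
\mathfrak S_n(v)=\sum_{q=1}^\infty\ \sum_{\substack{1\leq a\leq q\\(a,q)=1}}A_n(a/q)\,e(-av/q).
\]

\begin{theorem}\label{local}
For each $m\geq1$ there is $r_2(\lambda,m)$ with the following property. If $r\geq r_2(\lambda,m)$, then $\mathfrak S_n(v)$ converges absolutely and, uniformly in $v\in\Z$,
\[
\PP(T_\lambda=z)=h_n\big\{\mathfrak S_n(v)F_{n,m}'(z)+O(n^{-m})\big\},\qquad z=h_nv-\frac{2n}{\lambda k}.
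\]
\end{theorem}

\begin{proof}
We follow the circle method. Hua's estimate \cite[Theorem 7.1]{vaughan} gives
\[
\bigg|\sum_{u=1}^qe\big((au^k+bu)/q\big)\bigg|\leq Cq^{1-1/(2k)}
\]
for $(a,q)=1$ and all $b\in\Z$. Detecting the congruence $\sum_iu_i\equiv n$ by additive characters, we deduce that
\begin{equation}\label{hua}
|A_n(a/q)|\leq Cq^{1-r/(2k)}.
\end{equation}
For $r>6k$, the singular series is therefore absolutely convergent and uniformly bounded.

Up to a negligible error, $\PP(V=v)$ is the integral of $\E[e(\alpha(V-v));\Omega]$ over $\alpha\in\R/\Z$. Consider the disjoint arcs
\[
\alpha=\frac aq+\frac{h_nt}{2\pi},\qquad(a,q)=1,\quad1\leq a\leq q\leq N^{1/4},\quad|t|\leq N^{1/4}.
\]
Outside them $H(\alpha)>N^{1/5}$, so the integrand is $O(N^{-\rho(r-2)/5})$ by \eqref{product} and Lemma \ref{res}. This is $O(h_nn^{-m})$ for large $r$.

On an arc, $e(\alpha(V-v))=e(a(V-v)/q)\ee^{\ii t(T_\lambda-z)}$. We apply Lemma \ref{low}, with a large $M\geq m$ in place of $m$, to each of the $q^{r-1}$ residue classes. Provided that $M$ is large in terms of $r$ and $m$, the arcs contribute
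\[
h_n\sum_{q\leq N^{1/4}}\ \sum_{\substack{1\leq a\leq q\\(a,q)=1}}A_n(a/q)e(-av/q)\cdot\frac1{2\pi}\int_{|t|\leq N^{1/4}}\ee^{-\ii tz}\widehat F_{n,M}(t)\dd t+O(h_nn^{-m}).
\]
By \eqref{hua} and the bound $|\widehat F_{n,M}(t)|\leq C(1+|t|)^{-(r-1)/2}$, completing the series and the integral costs $O(h_nn^{-m})$ when $r$ is large in terms of $\lambda$ and $m$. Fourier inversion turns the integral into $F'_{n,M}(z)$, which equals $F'_{n,m}(z)+O(n^{-m})$.
\end{proof}

\subsection{Tests of independence}

By Theorem \ref{tables}, every power divergence test of independence has an expansion whose exponent is at least of order $r^{1/3}$. For the positive integer indices, which were exceptional for goodness of fit, the exponent is in fact linear in the dimensions of the table.

\begin{theorem}\label{indep}
Let $\lambda$ be a positive integer, and let $T=T_\lambda$ be the statistic for independence in an $r\times s$ table.
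\begin{enumerate}
\item[(i)] There is $r_3(\lambda)$ such that, if $r,s\geq r_3(\lambda)$, then for all $m\geq1$ and $\varepsilon>0$,
\[
\Delta_{n,m}=O\big(n^{-m}+n^{-\lambda-(r+s)/2+2+\varepsilon}\big).
\]
For Pearson's statistic, $\lambda=1$, it suffices that $1/r+1/s\leq1/6$.
\item[(ii)] Suppose that the cell probabilities are rational, and let $n$ run through the multiples of their common denominator. Then, for any $r,s\geq2$, the distribution function of $T_\lambda$ is at distance at least $cn^{-\lambda-(r+s)/2+1}$ from every continuous function.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{res}, we have $\sigma(\alpha)\leq Cn^\varepsilon H(\alpha)^{-\rho}$, where we may take $\rho=1/2$ if $\lambda=1$. We prove the bound under the condition
\begin{equation}\label{size}
\rho\{rs-2(r+s-1)\}\geq2(r+s-2)+4\lambda+1.
\end{equation}
This holds when $r$ and $s$ are both large. For $\lambda=1$ and $\rho=1/2$, it reads $rs\geq6(r+s)$. Since $\rho\leq1/2$, it implies that $r,s>6$ and $\nu/8\geq\lambda+(r+s)/2-2$. By Lemma \ref{smooth}, it is therefore enough to prove that
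\begin{equation}\label{target}
\int_{N^{1/2}}^{n^m}|\psi(t)|\frac{\mathrm{d}t}{t}\leq CN^{4-r-s}n^{-\lambda+\varepsilon}.
\end{equation}
Below, the arbitrarily small number $\varepsilon$ may change from line to line.

\emph{Step 1: fixing the margins.} With a negligible error, we may keep only those margins $R,R'$ whose entries are all within $L$ of their means. For given margins, $\ee^{\ii tT}$ is a constant of modulus 1 times
\[
\prod_{i,l}e(\alpha_{il}U_{il}^k),\qquad\text{where}\quad\alpha_{il}=\frac{tn^\lambda}{\pi\lambda k(R_iR'_l)^\lambda},\quad k=\lambda+1.
\]
Let $Y_{il}$ be Poisson with mean $np_{il}$, and put
\[
S_{il}(\xi)=\E\big[e(\alpha_{il}Y_{il}^k+\xi Y_{il});\ |Y_{il}/n-p_{il}|\leq\varepsilon_0\big].
\]
Write $\psi_{R,R'}(t)$ for the contribution of these margins to $\psi(t)$. The Poisson representation and Fourier inversion give
\[
|\psi_{R,R'}(t)|\leq CN\int_{[0,1]^{r+s}}\prod_{i,l}|S_{il}(\xi_i+\zeta_l)|\dd\xi\dd\zeta .
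\]

Regard the cells as the edges of the complete bipartite graph on the rows and columns. This graph has two edge-disjoint spanning trees. Indeed, a $4\times4$ subtable splits into two Hamilton cycles. We delete one edge from each, and attach every further vertex to the subtable by a different edge in each tree.

Along a spanning tree, the $r+s-1$ variables $\xi_i+\zeta_l$ are independent and uniform modulo 1. By Parseval's identity, the product of the $|S_{il}|^2$ over a spanning tree thus has integral $O(N^{-(r+s-1)})$. Let $E_0$ be the union of the two trees, and write $H_{il}=H(\alpha_{il})$. We use the Cauchy--Schwarz inequality on $E_0$ and Lemma \ref{res} on the other cells, to obtain
\[
|\psi_{R,R'}(t)|\leq Cn^\varepsilon N^{2-r-s}\prod_{(i,l)\notin E_0}H_{il}^{-\rho}.
\]
The same bound holds for each image of $E_0$ under permutations of the rows and columns. Taking the geometric mean of these bounds, and using \eqref{size}, we find that
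\begin{equation}\label{allcells}
|\psi_{R,R'}(t)|\leq Cn^\varepsilon N^{2-r-s}\prod_{i,l}H_{il}^{-\{2(r+s-2)+4\lambda+1\}/(rs)}.
\end{equation}

\emph{Step 2: summing over the margins.} For a cell $(a,b)$, define
\[
W_{ab}=H_{ab}^{-4\lambda-1}\prod_{i\neq a}H_{ib}^{-2}\prod_{l\neq b}H_{al}^{-2}.
\]
The product in \eqref{allcells} is the geometric mean of the $rs$ numbers $W_{ab}$, so it is at most their arithmetic mean. Fix $(a,b)$, and drop the constraints $\sum_iR_i=\sum_lR'_l=n$.

For $i\neq a$, the margin $R_i$ occurs in $W_{ab}$ only through $H_{ib}^{-2}$. Here $\alpha_{ib}=y/R_i^\lambda$, where $y$ has exact order $t$ and does not involve $R_i$. By Lemma \ref{rare}(ii), the sum of this factor over $R_i$ is $O(n^\varepsilon)$. The same applies to each $R'_l$ with $l\neq b$. Hence
\[
\sum_{R,R'}W_{ab}\leq Cn^\varepsilon\sum_{R_a,R'_b}H_{ab}^{-4\lambda-1}.
\]
There are $O(L^2)$ pairs $(R_a,R'_b)$. For each of them, $\alpha_{ab}$ is $t$ times a number of exact order $n^{-\lambda}$. Lemma \ref{rare}(i) now gives
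\[
\int_{N^{1/2}}^{n^m}\sum_{R,R'}W_{ab}\,\frac{\mathrm{d}t}{t}\leq CN^2n^{-\lambda+\varepsilon}.
\]
Together with \eqref{allcells}, this proves \eqref{target}.

(ii) Consider the tables whose margins equal their means and whose entries are all within $N$ of their means. There are at least $cN^\nu$ of them, because an $(r-1)\times(s-1)$ subtable can be chosen freely within $cN$ of its mean. By Stirling's formula, each has probability at least $cN^{1-rs}$. Their total probability is thus at least $cN^{2-r-s}$.

On these tables the fitted counts are $np_{il}$. So $T_\lambda$ is bounded on them and, as in \eqref{poly}, lies in an arithmetic progression with common difference at least $cn^{-\lambda}$. It therefore has an atom of size at least $cn^{-\lambda}N^{2-r-s}$.
\end{proof}

\begin{remark}
The two bounds in Theorem \ref{indep} differ by a factor $n^{1+\varepsilon}$, and we have not closed this gap. The factor $N^2=n$ enters when the two constraints on the margins are dropped in Step 2. The argument does not apply to the likelihood ratio statistic, because there the margins enter the phase only additively. For that statistic we have only Theorem \ref{tables}.
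\end{remark}

\begin{conjecture}
In Theorem \ref{indep}(i), the second error term can be replaced by $n^{-\lambda-(r+s)/2+1+\varepsilon}$. In Theorem \ref{fit}(i), for a simple null hypothesis and $\lambda$ not a positive integer, a number of cells linear in $m$ suffices.
\end{conjecture}

\begin{thebibliography}{99}
\small
\bibitem{bg99} Bentkus, V. and G\"otze, F. Lattice point problems and distribution of values of quadratic forms. \emph{Ann. Math.} \textbf{150} (1999), pp. 977--1027.
\bibitem{bg01} Bentkus, V. and G\"otze, F. Lattice points in multidimensional bodies. \emph{Forum Math.} \textbf{13} (2001), pp. 149--225.
\bibitem{birch} Birch, M. W. A new proof of the Pearson--Fisher theorem. \emph{Ann. Math. Statist.} \textbf{35} (1964), pp. 817--824.
\bibitem{bdg} Bourgain, J., Demeter, C. and Guth, L. Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. \emph{Ann. Math.} \textbf{184} (2016), pp. 633--682.
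\bibitem{cg} Chandra, T. K. and Ghosh, J. K. Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A} \textbf{41} (1979), pp. 22--47.
\bibitem{cr} Cressie, N. and Read, T. R. C. Multinomial goodness-of-fit tests. \emph{J. Roy. Statist. Soc. B} \textbf{46} (1984), pp. 440--464.
\bibitem{daemen} Daemen, D. The asymptotic formula for localized solutions in Waring's problem and approximations to Weyl sums. \emph{Bull. Lond. Math. Soc.} \textbf{42} (2010), pp. 75--82.
\bibitem{fj} Frydenberg, M. and Jensen, J. L. Is the `improved likelihood ratio statistic' really improved in the discrete case? \emph{Biometrika} \textbf{76} (1989), pp. 655--661.
\bibitem{gaunt} Gaunt, R. E. Bounds for the chi-square approximation of the power divergence family of statistics. \emph{J. Appl. Probab.} \textbf{59} (2022). arXiv:2107.00535.
\bibitem{gr} Gaunt, R. E. and Reinert, G. The rate of convergence of some asymptotically chi-square distributed statistics by Stein's method. arXiv preprint, 2016.
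\bibitem{g79} G\"otze, F. Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50} (1979), pp. 333--355.
\bibitem{g84} G\"otze, F. Expansions for von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{65} (1984), pp. 599--625.
\bibitem{gu} G\"otze, F. and Ulyanov, V. V. Asymptotic distribution of $\chi^2$-type statistics. Preprint 03-033, Universit\"at Bielefeld, 2003.
\bibitem{gz} G\"otze, F. and Zaitsev, A. Yu. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} \textbf{42} (2014), pp. 354--397.
\bibitem{gt} Green, B. and Tao, T. The quantitative behaviour of polynomial orbits on nilmanifolds. \emph{Ann. Math.} \textbf{175} (2012), pp. 465--540.
\bibitem{hb} Heath-Brown, D. R. A new $k$th derivative estimate for exponential sums via Vinogradov's mean value. \emph{Proc. Steklov Inst. Math.} \textbf{296} (2017), pp. 88--103.
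\bibitem{holst} Holst, L. Two conditional limit theorems with applications. \emph{Ann. Statist.} \textbf{7} (1979), pp. 551--557.
\bibitem{petrov} Petrov, V. V. \emph{Sums of Independent Random Variables.} Springer, 1975.
\bibitem{pu} Puchkin, N. and Ulyanov, V. Inference via randomized test statistics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{59} (2023). arXiv:2112.06583.
\bibitem{read} Read, T. R. C. Closer asymptotic approximations for the distributions of the power divergence goodness-of-fit statistics. \emph{Ann. Inst. Statist. Math.} \textbf{36} (1984), pp. 59--69.
\bibitem{sf} Siotani, M. and Fujikoshi, Y. Asymptotic approximations for the distributions of multinomial goodness-of-fit statistics. \emph{Hiroshima Math. J.} \textbf{14} (1984), pp. 115--124.
\bibitem{skov} Skovgaard, I. M. On the density of minimum contrast estimators. \emph{Ann. Statist.} \textbf{18} (1990), pp. 779--789.
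\bibitem{stei} Steinerberger, S. Sums of square roots that are close to an integer. \emph{J. Number Theory} (2024).
\bibitem{titch} Titchmarsh, E. C. \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press, 1986.
\bibitem{uz} Ulyanov, V. V. and Zubov, V. N. Refinement on the convergence of one family of goodness-of-fit statistics to chi-squared distribution. \emph{Hiroshima Math. J.} \textbf{39} (2009), pp. 133--161.
\bibitem{vaughan} Vaughan, R. C. \emph{The Hardy--Littlewood Method}, 2nd ed. Cambridge University Press, 1997.
\bibitem{wooley} Wooley, T. D. The cubic case of the main conjecture in Vinogradov's mean value theorem. \emph{Adv. Math.} \textbf{294} (2016), pp. 532--561.
\bibitem{yarnold} Yarnold, J. K. Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. \emph{Ann. Math. Statist.} \textbf{43} (1972), pp. 1566--1580.
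\end{thebibliography}

\end{document}
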